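# The worst-case mixing time of the Metropolis algorithm for dilute hard discs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local Metropolis algorithm for $N$ hard discs of diameter $\epsilon$ in the unit square, when the step $h$ is a fixed multiple of $\epsilon$ and $N\ge\epsilon^{-1/2}$. For every $\eta>0$ there is a positive density below which, as $\epsilon\to0$, the mixing time from the worst initial configuration is within a factor $1\pm\eta$ of $4N\log N/(\pi^2h^2)$. It is therefore of order $N^2\log N$ at fixed small density. When the density tends to zero, however slowly, the algorithm has a cutoff.

## 1 Introduction and results

Let $\Omega=\,]0,1[^2$, and let $\Pi$ be the uniform probability on
$$\mathcal O_{N,\epsilon}=\{x\in\Omega^N:\ |x_i-x_j|>\epsilon\ \text{ for all } i\ne j\}.$$
A step of the Metropolis algorithm draws $i$ uniformly in $\{1,\dots,N\}$ and $z$ uniformly in the disc of radius $h$. It replaces $x_i$ by $x_i+z$ if the result belongs to $\mathcal O_{N,\epsilon}$, and does nothing otherwise. Let $T_h$ be the transition operator, $\operatorname{gap}(T_h)$ its spectral gap on $L^2(\Pi)$, and
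$$d(n)=\sup_{x\in\mathcal O_{N,\epsilon}}\|T_h^n(x,\cdot)-\Pi\|_{TV}.$$

This is the random-scan form of the algorithm of Metropolis et al. [18]. Diaconis, Lebeau and Michel [4, Theorem 4.6] proved that $d(n)\le C_4e^{-n\operatorname{gap}(T_h)}$ for small $h$, and found the asymptotics of the gap as $h\to0$. They assume that $N$ is fixed and $N\epsilon$ is small. The dependence of $C_4$ on the dimension, which they point out as a problem, is not controlled. Simulations, on the other hand, use large $N$ at a positive density $N\epsilon^2$.

There is a real obstruction to going further. Building on Böröczky [2], Kahle [11] found configurations with $N\epsilon$ bounded in which no disc can make a small move; see also [10]. For this reason we tie the step to the diameter. We assume
$$h=q\epsilon,\qquad \epsilon^{-1/2}\le N\le\rho_0\,\epsilon^{-2},\tag{1.1}$$
where $q>0$ is fixed and may be as small as one likes. Set
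$$g_*=\frac{\pi^2h^2}{8N},\qquad n_*=\frac{\log N}{2g_*}=\frac{4N\log N}{\pi^2h^2}.$$

**Theorem 1.1** *Let $q>0$ and $\eta\in\,]0,1[$. There are $\rho_0,\epsilon_0,c>0$ such that the following hold under (1.1) for $\epsilon\le\epsilon_0$.*

(i) *$(1-\eta)g_*\le\operatorname{gap}(T_h)\le(1+\eta)g_*$.*

(ii) *$d(n)\le N^{-c}$ for all $n\ge(1+\eta)n_*$.*

The second result shows that this number of steps is necessary.

**Theorem 1.2** *Let $q>0$ and $\eta\in\,]0,1[$. There are $\rho_0,\epsilon_0,C>0$ such that, under (1.1) and for $\epsilon\le\epsilon_0$,*
$$d(n)\ge1-\frac{C}{\log N}\qquad\text{for all } n\le(1-\eta)n_*.$$

**Corollary 1.3** *Let $h=q\epsilon$ with $q$ fixed, let $N\ge\epsilon^{-1/2}$, and let $\epsilon\to0$. If $N\epsilon^2\to0$, the algorithm has a total variation cutoff at $n_*$. If $N\epsilon^2$ is a sufficiently small constant, its mixing time is of order $N^2\log N$.*

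The supremum defining $d(n)$ includes nearly close-packed crystals and thick walls of discs that divide the square. The density $\rho_0$ depends on $q$ and $\eta$, and we do not estimate it. In particular, cutoff at a fixed positive density is not proved here.

We know of no published polynomial mixing bound for this chain at positive density. The available bounds concern chains that move a disc anywhere in the container [7, 12], or that insert and delete discs [5, 8, 14]. See also [3] for continuum dynamics with long jumps. In those chains a disc never has to get past its neighbours. For local conservative dynamics on a lattice, diffusive spectral gaps go back to work such as [16]. Cutoff is known for the exclusion process on the circle [15] and on tori of any dimension [9].

Section 2 contains the geometric estimates. An empty ball is used as a drill to free a trapped disc, in the spirit of the mobile clusters of vacancies in constrained lattice gases [1]. We then compare Dirichlet forms by extending functions, as in [4], but across the other discs rather than across the boundary. A Hardy inequality controls the places where the extension fails; it uses the fact that in the plane small sets have almost the same capacity as large ones. The passage from one disc to $N$ discs adapts a method of Marton [17]. The outcome is a logarithmic Sobolev inequality with an almost optimal constant and an error term due to large dense regions.

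Theorem 1.1 is proved in Sect. 3, where a spectral profile argument [6] shows that dense regions melt in a small fraction of $n_*$ steps. Theorem 1.2 is proved in Sect. 4. Following Wilson [21], we observe the slowest density mode. This mode is only an approximate eigenfunction, so we must keep the distance to equilibrium comparable to its amplitude throughout the evolution.

## 2 Geometric estimates

Fix $q$ and $\eta$, and set $A=20/\eta$. The other parameters are chosen in this order: an absolute power of two $M$, specified in Sect. 4; a small density $\rho_1$; a small exponent $\gamma\le\eta/1000$; a density $\rho_0\le\rho_1/(100M^2)$; and finally $\epsilon_0$. Unless we say otherwise, $c$ and $C$ depend only on $q$ and $A$. The letter $\kappa$ denotes any quantity that tends to $0$ with $\rho_1$ and is independent of the later parameters.

Dilate $\Omega$ to $\Lambda=\,]0,L[^2$. A length $2^{-j}L$ is *dyadic*, and an *$\ell$-block* is a square of the partition of $\Lambda$ with dyadic side $\ell$. Blocks of a dyadic side $\delta\asymp L^{-A-10}$ are *pixels*. We choose $L$ so that the diameter $L\epsilon$ equals $1+3\delta$ in Sect. 3 and $1$ in Sect. 4.

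In the *lattice chain*, discs sit at centres of pixels, at mutual distances greater than $1$, and $z$ is uniform in $\delta\mathbb Z^2\cap B(0,q)$. Let $d_x(n)$ and $\bar d_{\bar x}(n)$ be the distances to equilibrium of the two chains from given starting points.

**Lemma 2.1** *If rounding $x$ to pixel centres gives an admissible configuration $\bar x$, then*
$$\bar d_{\bar x}(n)-C(n+N)\delta\le d_x(n)\le2\bar d_{\bar x}(n)+C(n+N)\delta .$$
*The same holds after a Poisson number of steps of mean $n$. For diameter $1+3\delta$, every $x$ satisfies the hypothesis.*

*Proof* Suppose the two chains occupy the same pixels. Apart from pixels of total area $O(\delta)$, each target pixel is entirely available to both chains or entirely forbidden to both. We can thus couple them, with failure probability $O(\delta)$ per step, so that they keep the same pixels and each accepted move lands at an independent uniform point of its pixel.

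The two stationary laws, the second spread uniformly over pixels, are within $CN\delta$ of each other. Indeed, their supports differ only where some distance is $1+O(\delta)$, and the conditional density of one disc given the others is at most $2L^{-2}$. Finally, the probability that some disc of the lattice chain is in its initial pixel at time $n$ is at most $\bar d_{\bar x}(n)+CN\delta$. Both inequalities follow. The last assertion holds because rounding changes distances by at most $\sqrt2\delta$. □

From now on $T$, $\Pi$ and $\mathbf E$ refer to the lattice chain and its uniform law. Functions of a pixel are viewed as step functions, and $\mathbf E_z$ is the average over the step $z$. One unit of time is $N$ steps. Set
$$\mathcal L=N(T-1),\qquad\mathcal E(g)=-\mathbf E[g\,\mathcal Lg],\qquad\lambda=\frac{\pi^2q^2}{8L^2}=(1+o(1))Ng_*.$$
The law $\varphi$ of $z$ satisfies $\varphi*\varphi\ge c\varphi$, whence $\hat\varphi\ge-1+c$. Extending functions by zero outside the admissible set gives $T\ge-1+c$. Therefore
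$$\|g\|^2-\|Tg\|^2\ge c\,\mathcal E(g)/N.\tag{2.1}$$

Below, $g\ge0$ satisfies $\mathbf Eg^2=1$, and $\mathbf E_g,\mathbf P_g$ refer to the law $g^2\Pi$. Fix a label $i$ and the positions $\omega=x_{-i}$ of the other discs. Then $g$ becomes a function on the free set $F=F(\omega)$ of pixels available to disc $i$. For a quantity $X$ depending on $i$ and $\omega$, put $\langle X\rangle=\sum_i\mathbf E[X/|F|]$. Thus
$$\Big\langle\int_F\theta(y,\omega)g(y)^2dy\Big\rangle=\mathbf E_g\sum_i\theta(x_i,x_{-i}).\tag{2.2}$$
Write $u_U$ for the mean of a function $u$ on $U\cap F$, and $\nabla_zu(y)=u(y+z)-u(y)$. Define
$$V_U=\int_{U\cap F}|g-g_U|^2,\qquad e_1(U)=\frac12\int_U\mathbf E_z\big[1_F(y)1_F(y+z)|\nabla_zg(y)|^2\big]dy .$$
Then $\mathcal E(g)=\langle e_1(\Lambda)\rangle$.

The first estimate reduces entropy to one disc. Here $\operatorname{Ent}_j$ and $\operatorname{Var}_j$ are taken in $x_j$, conditionally on the other discs.

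**Lemma 2.2** *Freeze some discs and confine each remaining disc $j$ to a block $U_j$. Assume that $\sum_j1_{U_j}/|U_j|\le\rho_1$, and that at least half of $U_j$ is free for $j$ in every admissible configuration. Then the uniform law $\mu$ satisfies*
$$\operatorname{Ent}_\mu f\le(1+\kappa)\sum_j\mu(\operatorname{Ent}_jf),\qquad\operatorname{Var}_\mu f\le2\sum_j\mu(\operatorname{Var}_jf).\tag{2.3}$$
*If $\Phi$ has oscillation at most $\beta$ in each variable and $\sum_j\operatorname{Var}_j\Phi\le v$ everywhere, then, with $C$ absolute,*
$$\log\mu\big(e^{t(\Phi-\mu\Phi)}\big)\le Cvt^2\qquad\text{for }|t|\le1/\beta.\tag{2.4}$$

*Proof* Let $\nu=f\mu$ be a probability with $f>0$. Write $\nu_j,\mu_j$ for the marginal densities, $\nu_j^x,\mu_j^x$ for the conditional densities, and $H$ for relative entropy. Then $I_j=\mu(\operatorname{Ent}_jf)$ is the $\nu$-average of $H(\nu_j^x|\mu_j^x)$.

Couple the heat-bath chains of $\nu$ and $\mu$ by updating the same disc with a maximal coupling. Let $(X,Y)$ be a stationary pair with marginals $\nu,\mu$. By stationarity, $m_j=\mathbb E|\nu_j^X-\mu_j^Y|$ is the sum of the densities of $X_j$ and $Y_j$ on the event $X_j\ne Y_j$. Hence $p=1_{B(0,2)}*\sum_jm_j$ bounds the probability that a given point is free in only one of $X,Y$. It follows that
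$$\mathbb E|\mu_j^X-\mu_j^Y|\le C\frac{1_{U_j}}{|U_j|}\Big(p+\frac1{|U_j|}\int_{U_j}p\Big).\tag{2.5}$$
By Schur's test, the sum over $j$ of the right side has $L^2$ norm at most $C\rho_1\|p\|_2$. So
$$\|p\|_2^2\le4\Big\|1_{B(0,2)}*\sum_j\mathbb E|\nu_j^X-\mu_j^X|\Big\|_2^2\le C\sum_jI_j.$$
For the last inequality, factor $\nu_j^X-\mu_j^X$ as a difference of squares and apply Cauchy–Schwarz on each ball. The mass of $\sum_j\mathbb E(\nu_j^X+\mu_j^X)$ in a ball of radius $2$ is bounded, by the hard-core constraint and the hypotheses. The squared Hellinger distance is at most the relative entropy.

Let $\tilde\nu_j=\mathbb E\mu_j^X$. By convexity, $H(\nu_j|\tilde\nu_j)\le I_j$. At points of $U_j$ not blocked by frozen discs, $\mu_j\ge1/(2|U_j|)$ and $\tilde\nu_j\le2/|U_j|$. Thus (2.5) gives $\sum_j\chi^2(\tilde\nu_j|\mu_j)\le C\rho_1\|p\|_2^2$. For $t>0$, the entropy inequality and the bound $\tilde\nu_j\le4\mu_j$ yield
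$$H(\nu_j|\mu_j)\le(1+t)H(\nu_j|\tilde\nu_j)+t\log\int\Big(\frac{\tilde\nu_j}{\mu_j}\Big)^{1+1/t}\mu_j\le(1+t)I_j+C_t\,\chi^2(\tilde\nu_j|\mu_j).$$
Consequently $\sum_jH(\nu_j|\mu_j)\le(1+\kappa)\sum_jI_j$.

The hypotheses persist when more discs are frozen. Expand $H(\nu|\mu)$ by the chain rule, revealing the $n$ mobile discs in a uniformly random order. By the last inequality, each of the $n$ terms averages to at most $(1+\kappa)n^{-1}\sum_jI_j$. This proves the entropy bound, and linearization gives the variance bound. Finally, (2.4) follows from Herbst's argument, since $\operatorname{Ent}_je^{t\Phi}\le Ct^2(\operatorname{Var}_j\Phi)\,\mu_j^x(e^{t\Phi})$ for $|t|\beta\le1$. □

We turn to the geometry. Fix the grid of dyadic mesh in $[1,2[$. A *box* is a square in $\Lambda$ with dyadic side and corners on this grid. Put $q_1=\min(q,1)$ and $R=10/q_1$. Let $D$ be a dyadic length comparable to a large absolute multiple of $R$. Let $\rho_*=1/(100D^2)$, and let $r_*$ be the least dyadic length above $\max(100D,q)$.

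A box of side $r\ge r_*$ is *sparse* if it contains at most $\rho_*r^2$ points of $\omega$. At least nine tenths of a sparse box are free.

**Lemma 2.3** *Let $Q$ be a box of side $r\ge r_*$, and let $\mathcal E_Q$ be the part of $\mathcal E$ due to moves within distance $2R$ of $Q$. Then*
$$\langle1_{\{Q\text{ sparse}\}}V_Q\rangle\le e^{Cr\log r}\mathcal E_Q(g).$$

*Proof* Suppose the open ball $B(o,R)$ contains no centre, and a disc has its centre $p$ on the boundary. Put $n=(o-p)/R$. Any other centre $p'$ satisfies $2R\,n\cdot(p'-p)\le|p'-p|^2$. Hence, for $q_1/2\le t\le R$,
$$|p+tn-p'|^2\ge|p'-p|^2(1-t/R)+t^2\ge1+t^2/2.\tag{2.6}$$
The disc can therefore jump into the ball and walk to $o$, with clearance bounded below. If $o$ is at distance at least $2$ from the walls, these positions also stay away from the walls.

Let $Q$ be sparse and $y,y'\in Q\cap F$. Cut $Q$ into *lots* of side $D$, and choose a row of lots containing at most $r/(100D)$ points of $\omega$. Let $Q^-$ be the set of points of $Q$ at distance at least $2$ from its boundary. Form a tree in $Q^-$ from the horizontal axis of this row and two vertical segments, ending at the points of $Q^-$ nearest to $y$ and $y'$.

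A lot of the row is a *garage* if it contains no point of $\omega$ and lies farther than $R+3$ from the vertical segments. At most one lot in twenty fails to be a garage. By the one-dimensional maximal inequality, there is a garage such that every interval of lots containing it has a majority of garages.

Start $o$ at the centre of this garage. Move it continuously, first over the part of the axis between the centres of the end lots, then over the rest of the tree. Whenever an unmoved disc touches $\partial B(o,R)$, bring it to $o$ by (2.6), carry it along the part of the tree already traversed, and park it in a garage that $o$ has entered.

The parking places form a square array of spacing $3$, at distance at least $R+2$ from the axis and at least $2$ from the boundary of the garage. Each column is entered from the axis and filled from its far end. One column of the first garage is reserved for disc $i$. Every garage has at least $D^2/20$ other places.

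There is always room. During the first stage each non-garage supplies at most $CRD$ discs, with $C$ absolute, and garages are in the majority among the lots concerned. During the whole process at most $CRr$ discs are extracted, while after the first stage at least $rD/40$ places are accessible. It suffices to take $D/R$ large.

Disc $i$ is extracted whether it starts at $y$ or at $y'$, and the other discs are treated identically in the two cases. So $(y,\omega)$ and $(y',\omega)$ lead to the same configuration. Cut the routes into jumps of length at most $q_1/2$, the first jump of each disc having exactly this length. Replace each landing point by an independent uniform pixel in the surrounding block of a small side of order one. All jumps remain allowed. Using the same final positions in both halves, we obtain a random path of at most $Cr^2$ allowed moves from $(y,\omega)$ to $(y',\omega)$, which displaces at most $Cr$ discs.

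Apply Cauchy–Schwarz along this path, integrate over $\omega,y,y'$, and sum over $i$. For a move in the first half, record its number, the label $i$, the discs displaced so far, their small blocks, and the target block. For a fixed record, we integrate out $y'$ and the original positions of the discs already displaced. The resulting measure on moves is at most $(Cr^2)^{Cr}$ times the measure defining $\mathcal E_Q$. A given move admits at most $(Cr^2)^{Cr}$ records, since there are only $Cr^2$ discs and small blocks near $Q$. The second half is symmetric. □

Choose dyadic lengths $r_0\asymp(\log L)^{3/5}$ and $s\asymp L^\gamma$, and put $W=\exp(40r_0^{3/2})$. The point of this choice is that $r_0^2\gg\log L$ while $W=L^{o(1)}$. A *window* is a box of side $r_0$. With $r_Q$ the side of $Q$, set
$$e(U)=e_1(U)+\sum_{\substack{Q\subset U\text{ sparse}\\ r_Q\le4r_0}}e^{-r_Q^{3/2}}V_Q.$$
Lemma 2.3 gives
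$$\langle e(\Lambda)\rangle\le C\mathcal E(g).\tag{2.7}$$

Let $H$ be a grid rectangle with sides at least $r_0$, all of whose windows are sparse. Neighbouring windows share most of their free area. The discrete Poincaré inequality for the means of $g$ on these windows therefore gives
$$V_H\le C(\operatorname{diam}H)^2e^{r_0^{3/2}}e(H).\tag{2.8}$$

Call an $s$-block $S$ *bad* if some window meeting it contains more than $\rho_1r_0^2$ points, or if
$$\sum_{\substack{Q\subset S\text{ not sparse}\\ r_*\le r_Q\le r_0}}e^{30r_Q^{3/2}}>\rho_1s^2.\tag{2.9}$$
A bad block stays bad when discs are added. A point is *regular* if its distance to every bad block exceeds $20s$. A pair $(y,y+z)\in\Lambda^2$ is *blocked* if it is not in $F^2$.

**Lemma 2.4** *Near the regular points of $\omega$ there are an extension $\tilde g$ of $g$ and a smooth function $\bar g\ge0$ with the following properties. If $U$ consists of regular points and $U^+$ is its $10s$-neighbourhood in $\Lambda$, then*
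$$\int_U|\tilde g-\bar g|^2\le Cs^2We(U^+),\qquad\frac{q^2}8\int_U|\nabla\bar g|^2\le e_1(U^+)+\kappa\,e(U^+).\tag{2.10}$$
*If there is no bad block, then*
$$\int_\Lambda\mathbf E_z\big[1_{\rm blocked}|\nabla_z\tilde g|\big]\le C\sqrt{\rho_1}\,L\,e(\Lambda)^{1/2}.\tag{2.11}$$

*Proof* Let $r(y)$ be the least dyadic $r\ge r_*$ such that all boxes containing $y$ with side in $[r,4r_0]$ are sparse. Near regular points $r(y)\le r_0$. For $y\notin F$, put $\tilde g(y)=g_{Q(y)}$, where $Q(y)$ is the $r(y)$-block containing $y$.

Give a blocked pair the weight $\varpi=e^{9r^{3/2}}$, where $r=\max(r(y),r(y+z))$. Some sparse box $Q$ of side $4r$ contains $Q(y)$ and $Q(y+z)$, and
$$|\nabla_z\tilde g(y)|^2\le C\Big(V_Q+\big(1_F|g-g_Q|^2\big)(y)+\big(1_F|g-g_Q|^2\big)(y+z)\Big).$$
Let $y_0$ be regular, $B=B(y_0,5s)\cap\Lambda$, and $e_0=e(\{y_0\}^+)$. Then
$$\int_B\mathbf E_z\big[1_{\rm blocked}\varpi^{-1}|\nabla_z\tilde g|^2\big]\le Ce_0,\qquad\sup_z\int_B1_{\rm blocked}\,\varpi\le C\rho_1s^2.\tag{2.12}$$
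The first bound follows from $r^2e^{-9r^{3/2}}\le Ce^{-(4r)^{3/2}}$. For the second, pairs with $r=r_*$ contribute at most a constant per disc. If $r>r_*$, one endpoint lies in a box of side $r/2$ that is not sparse, and we use the failure of (2.9). Boxes that straddle two $s$-blocks contribute only $O(sW)=o(s^2)$. Summing (2.12) over a covering and using Cauchy–Schwarz proves (2.11).

Let $J=s^{-2}J_1(\cdot/s)$, where $J_1$ is a fixed smooth probability density on the unit disc, and put $G=J*\tilde g$. Define $\bar g(y)=G(y^\circ)$, where $y\mapsto y^\circ$ is the contraction of ratio $1-4s/L$ about the centre of $\Lambda$.

The extension uses blocks of $O(\log r_0)$ sizes. By Jensen's inequality and (2.8), there is a constant $m$ with $\int_B|\tilde g-m|^2\le s^2We_0$. This gives the first part of (2.10) on $B(y_0,s)$, and then on $U$ by a covering. It also gives $|\nabla^2G|^2\le Cs^{-4}We_0$ within distance $q$ of $y_0^\circ$.

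Split $\nabla_zG=J*\nabla_z\tilde g$ into free and blocked pairs. Use Jensen's inequality for the former, and Cauchy–Schwarz with (2.12) for the latter. Taylor's formula and $\mathbf E_z[z\otimes z]=(q^2/4+o(1))I$ then yield
$$\frac{q^2}8|\nabla G(y_0^\circ)|^2\le(1+\kappa)(J*e_1)(y_0^\circ)+\kappa s^{-2}e_0 .$$
Integration over $y_0\in U$ completes the proof. □

The next estimate says that a bad block near a dilute region costs Dirichlet energy. For a box $a$, let $n_a$ be its number of centres, $v_a$ its free area, and $\zeta_a=n_a/v_a$. An $\ell$-block is *light* if $n_a\le\rho_1\ell^2/4$, and *heavy* otherwise. Let $\mathcal N_\ell(x)$ be the number of light $\ell$-blocks within distance $50\ell$ of a bad block.

**Proposition 2.5** *For all dyadic $\ell\in[s,L]$,*
$$\mathbf E_g\mathcal N_\ell\le L^{10\gamma}\mathcal E(g)+L^{-A-5}.$$

*Proof* In this proof constants may depend on $\rho_1$ and $\gamma$. Let $\rho\in\{\rho_1,4\rho_1\}$. Call a grid rectangle *$\rho$-mixed* if it contains a window with at most $\rho r_0^2/4$ points and a window with more than $\rho r_0^2$ points. We first prove that, for any family of rectangles with bounded overlap and bounded aspect ratio,
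$$\mathbf E_g\#\{\rho\text{-mixed rectangles}\}\le L^{7\gamma}\mathcal E(g)+L^{-A-6}.\tag{2.13}$$

In a mixed rectangle, enlarge the first window one mesh at a time on all sides, staying in the rectangle. Stop when the enlarged rectangle $H'$ first contains a window with more than $\rho r_0^2$ points. Every window of $H'$ then contains at most $\rho r_0^2+Cr_0\le\frac32\rho r_0^2$ points. Moreover, $H'$ contains one window with $\zeta\le\rho/3$ and one with $\zeta\ge\rho$.

Join these two windows by a chain of $O(1/\gamma)$ blocks inside $H'$. The sides increase by factors at most $L^\gamma$ up to order $\operatorname{diam}H'$ and then decrease. Each block is taken at a distance of the order of its side, or less, from the corresponding window. If $\operatorname{diam}H'\le L^\gamma r_0$, no intermediate block is needed.

Call $(a,b)$ a *link* if each of $a,b$ is a window or a block of side at least $r_0$, and if their bounding rectangle $H$ has diameter at most $CL^\gamma$ times the smaller side. With $\Delta$ a small constant multiple of $\gamma\rho$, every mixed rectangle thus contains a link for which the event
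$$\mathcal V=\big\{\zeta_a-\zeta_b\ge\Delta,\ \text{ all windows of $H$ contain at most }\tfrac32\rho r_0^2\text{ points}\big\}$$
occurs.

Fix a link, and view $\mathcal V$ as a family of admissible point sets of any cardinality. Measure the distance between point sets by the size of their symmetric difference. Put $\beta=\Delta/32$ and
$$\theta(\omega)=\big(e^{-\beta\operatorname{dist}(\omega,\mathcal V)}-L^{-A-10}\big)_+ .$$
Where $\theta>0$, the distance to $\mathcal V$ is $O(\log L)=o(r_0^2)$. So there the windows of $H$ are sparse, $\zeta_a,\zeta_b\le1$, and $\zeta_a-\zeta_b\ge\Delta/2$. By (2.8),
$$\theta\,(g^2)_a\le(1+\beta)\,\theta\,(g^2)_b+CL^{2\gamma}We(H).$$
Apply $\langle\cdot\rangle$ and (2.2). Removing one disc changes $\theta$ by at most $2\beta(\theta+L^{-A-10})$, and changes $v_a,v_b$ by $O(1)$. We obtain
$$\frac\Delta8\mathbf P_g(\mathcal V)\le\mathbf E_g\big[\theta\,(\zeta_a-\zeta_b-8\beta)\big]\le CL^{2\gamma}W\langle e(H)\rangle+CL^{-A-10}.$$
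There are at most $L^3$ links, and each point lies in at most $L^{4\gamma+o(1)}$ of their rectangles. Summing and using (2.7) gives (2.13).

Next, let $S$ be an $s$-block. Condition on the discs outside $S$ and on the labels inside, and suppose $n_S\le\rho_1s^2$. Lemma 2.2 applies to the conditional law $\mu$. A box of side $r$ in $S$ fails to be sparse with probability at most $(C'\rho_1/\rho_*)^{\rho_*r^2}$, with $C'$ absolute. Since $\rho_*r_*^2\ge100$, the sum in (2.9) has mean at most $\rho_1s^2/2$ for small $\rho_1$. One disc changes this sum by at most $W$. By (2.4), the event (2.9) has $\mu$-probability at most $L^{-A-10}$. Hence
$$\mu\big(g^21_{(2.9)}\big)\le2\operatorname{Var}_\mu g+2L^{-A-10}\mu(g^2).$$

Bound the variance by (2.3). If all windows of $S$ contain at most $4\rho_1r_0^2$ points of $\omega$, use (2.8). Otherwise $S$ is $4\rho_1$-mixed, and we use $V_S\le\int_{S\cap F}g^2$. This gives
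$$\mathbf P_g\big(n_S\le\rho_1s^2\text{ and (2.9)}\big)\le Cs^2W\langle e(S)\rangle+Cs^2\,\mathbf P_g(S\text{ is }4\rho_1\text{-mixed})+2L^{-A-10}.\tag{2.14}$$

Finally, consider a block counted by $\mathcal N_\ell$. Either its rectangular $60\ell$-neighbourhood in $\Lambda$ is $\rho_1$-mixed, or that neighbourhood contains an $s$-block as in (2.14). Summation of (2.13) and (2.14) proves the proposition. □

Let $\chi_\ell(x)$ be the proportion of rows of $\ell$-blocks that contain a heavy block, plus the corresponding proportion of columns.

**Proposition 2.6** *Let $m\in\{1,M\}$, and let $\sigma$ record the $(L/m)$-block of every disc. For dyadic $\ell\in[s,L^{1-11\gamma}]$,*
$$\mathbf E\operatorname{Ent}(g^2|\sigma)\le\frac{2+\kappa}{\lambda m^2}\,\mathcal E(g)+CL^2\log L\;\mathbf E_g\chi_\ell+L^{-A}.\tag{2.15}$$

*Proof* For a set $U$ we use the unnormalized entropy
$$\operatorname{Ent}_U(u^2)=\inf_{t>0}\int_U\Psi(u,t),\qquad\Psi(u,t)=u^2\log(u^2/t^2)-u^2+t^2\ge0.$$
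It increases with $U$. By Lemma 2.2, the left side of (2.15) is at most $(1+\kappa)\langle\sum_U\operatorname{Ent}_{U\cap F}(g^2)\rangle$, where $U$ runs over the $(L/m)$-blocks.

Delete every row and column of $s$-blocks lying within $21s$ of a bad block. What remains of $U$ is a product set $Z$, and the horizontal and vertical lines through $Z$ consist of regular points. Since $g$ is constant on pixels, $g^2\le L^C(g^2)_U$ on $U\cap F$. We claim that
$$\operatorname{Ent}_{U\cap F}(g^2)\le\operatorname{Ent}_{Z\cap F}(g^2)+C\log L\Big(\int_{(U\setminus Z)\cap F}g^2+|U\setminus Z|\,(g^2)_U\Big).\tag{2.16}$$
This follows from the pointwise bound alone if $U\setminus Z$ carries a quarter of the area of $U$ or half the mass of $g^2$. Otherwise $(g^2)_Z\asymp(g^2)_U$, and we take $t^2=(g^2)_Z$ in the infimum.

The function $u\mapsto\Psi(u,t)^{1/2}$ is $C\sqrt{\log L}$-Lipschitz on $[0,L^Ct]$ and increasing for $u\ge t$. Therefore
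$$\operatorname{Ent}_{Z\cap F}(g^2)^{1/2}\le\operatorname{Ent}_{Z}(\bar g^2)^{1/2}+C\sqrt{\log L}\,\|g-\bar g\|_{L^2(Z\cap F)}.\tag{2.17}$$
Indeed, this is immediate if $\|g-\bar g\|\ge\|g\|/2$ in $L^2(Z\cap F)$. Otherwise take $t^2=(\bar g^2)_Z$, for which $g\le L^Ct$ on $Z\cap F$.

On an interval $I$ one has $\operatorname{Ent}_I(u^2)\le2\pi^{-2}|I|^2\int_I|u'|^2$. This follows by reflection from the sharp inequality on the circle [20]. Tensorize the entropy on the product $Z$, and enlarge each one-dimensional section to a full section of $U$. By (2.10),
$$\sum_U\operatorname{Ent}_Z(\bar g^2)\le\frac{2L^2}{\pi^2m^2}\int_{\rm regular}|\nabla\bar g|^2\le\frac2{\lambda m^2}\big(e_1(\Lambda)+\kappa e(\Lambda)\big).$$
The squares of the last terms in (2.17) add up to $o(L^2)e(\Lambda)$. With (2.7), this produces the first term of (2.15).

Let $w(x)$ be the proportion of rows of $s$-blocks containing a bad block of $x$, plus the same proportion for columns. The sets deleted for the various $x_{-i}$ all lie in the set deleted for $x$. That set has area at most $CL^2w$, and so contains at most $CL^2w$ centres. By (2.2), the last term of (2.16) contributes at most $CL^2\log L\,\mathbf E_gw$. Since $w\le\chi_\ell+2\ell L^{-1}\mathcal N_\ell$, Proposition 2.5 concludes the proof. □

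## 3 A proof of Theorem 1.1

In this section constants may also depend on $\rho_1$, but not on $\gamma$ or $\rho_0$. Let $\ell_1$ be the largest dyadic length at most $L^{1-11\gamma}$, and put $K_1=L^{2-23\gamma}$. The conditional density of a disc is at most $2L^{-2}$, so a binomial tail bound gives
$$\Pi(\chi_{\ell_1}>0)\le e^{-4K_1}.\tag{3.1}$$
The error term in (2.15) is thus negligible once the density $f$ of the chain satisfies $\|f\|^2\le4e^{K_1}$. Our first task is to reach that level quickly.

Take a dyadic $\ell\asymp L^{3/4}$, and put $\psi(t)=\min(1,(t-1)_+)$. Define
$$\chi=\frac\ell L\sum_{\text{rows and columns}}\ \max_a\psi\Big(\frac{8n_a}{\rho_1\ell^2}\Big),$$
the maximum being over the $\ell$-blocks of the row or column. Then $\chi_\ell\le\chi\le2$, and one move changes $\chi$ by at most $C/(L\ell)$.

**Lemma 3.1** $\ \mathbf E_g\chi^{2/3}\le C\mathcal E(g)+C/L$.

*Proof* Put $u(a)=\psi(16\zeta_a/\rho_1)$ and $\vartheta=L^{-10\gamma}$. For adjacent $\ell$-blocks $a,b$, let $\theta(\omega)$ be $u(a)-u(b)$ truncated to $[-\vartheta,\vartheta]$ if all points of $a\cup b$ are regular. Let $\theta=0$ otherwise.

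In the regular case, (2.10) and the Poincaré inequality on a rectangle give $V_{a\cup b}\le C\ell^2e((a\cup b)^+)$. Hence, for $\beta=\rho_1/64$,
$$(\theta-\beta\theta^2)(g^2)_a-(\theta+\beta\theta^2)(g^2)_b\le Ce((a\cup b)^+).$$
Apply $\langle\cdot\rangle$ and use (2.2) to write the left side as an $\mathbf E_g$-expectation. If $a\cup b$ is regular for $x$, the integrand is at least
$$\theta(\zeta_a-\zeta_b)-2\beta\theta^2-C\ell^{-2}\ge c\,\theta\,(u(a)-u(b))-C\ell^{-2}.$$
If $a\cup b$ is not regular for $x$, the integrand is at least $-C\vartheta$. It vanishes unless $a$ or $b$ is light, and the same is true of $u(a)-u(b)$. Summing over adjacent pairs, we find that
$$Y=\sum_{a\sim b}\min\big(|u(a)-u(b)|^2,\ \vartheta|u(a)-u(b)|\big)$$
satisfies
$$\mathbf E_gY\le C\mathcal E(g)+C\vartheta\,\mathbf E_g\mathcal N_\ell+CL^2\ell^{-4}\le C\mathcal E(g)+C/L .$$

Regard $u$ as a function on a lattice of mesh $\ell/L$ in the unit square. It vanishes on at least half of the sites, and equals $1$ on every block contributing to $\chi$. Bound the maximum of $u^3$ on each row and column by its mean plus its variation. Hölder's inequality and the Sobolev embedding $W^{1,3/2}\subset L^6$ give
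$$\chi\le C\int\big(u^3+u^2|\nabla u|\big)\le C\|\nabla u\|_{3/2}^3,$$
where the integrals and gradients are discrete. Separating the differences smaller and larger than $\vartheta$, we get
$$\|\nabla u\|_{3/2}^{3/2}\le C(\ell/L)^{1/2}\sum_{a\sim b}|u(a)-u(b)|^{3/2}\le CY^{3/4}+C(\ell/L)^{1/2}\vartheta^{-1}Y\le C(Y^{3/4}+Y).$$
As $\chi\le2$, it follows that $\chi^{2/3}\le CY$. □

We shall use the following standard truncation [6]. If $f\ge0$, $\mathbf Ef\le1$ and $\|f\|^2=4e^K$, then $f'=(f-e^K)_+$ satisfies
$$\Pi(f'>0)\le e^{-K},\qquad\|f'\|^2\ge\tfrac12\|f\|^2,\qquad\mathcal E(f')\le\mathcal E(f).\tag{3.2}$$

**Lemma 3.2** *From any starting configuration, in discrete or continuous time, the density of the chain satisfies $\|f\|^2\le4e^{K_1}$ at all times after*
$$t_1=C(\gamma+\rho_0^{1/3})L^2\log L .$$

*Proof* We claim that if $\Pi(g>0)\le e^{-K}$ with $K\ge K_1$, then
$$\mathcal E(g)\ge c\min\Big\{\frac K{L^2},\ \Big(\frac K{L^2\log L}\Big)^{2/3}\Big\}.\tag{3.3}$$
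Let $w_0=c_0K/(L^2\log L)$ with $c_0$ small, and let $\Theta=\frac\pi2\psi(\chi/w_0)$. Put $g_1=g\cos\Theta$ and $g_2=g\sin\Theta$. Expanding the squares gives
$$\mathcal E(g_1)+\mathcal E(g_2)\le\mathcal E(g)+CN(w_0L\ell)^{-2}\le\mathcal E(g)+1/L.$$

We have $\operatorname{Ent}(g_1^2)\ge K\|g_1\|^2$, and $\chi_\ell\le2w_0$ on the support of $g_1$. Proposition 2.6 with $m=1$ then gives $\mathcal E(g_1)\ge cKL^{-2}\|g_1\|^2$. On the support of $g_2$ we have $\chi\ge w_0$, so Lemma 3.1 gives $\mathcal E(g_2)\ge cw_0^{2/3}\|g_2\|^2$. The errors $O(1/L)$ are negligible, and (3.3) follows.

Write $\|f\|^2=4e^K$. Initially $K\le K_0=CN\log L$, since there are at most $(L/\delta)^{2N}$ configurations. By (2.1) and (3.2), as long as $K\ge K_1$, it decreases per unit time by at least a constant times the right side of (3.3). The time needed to halve $K$, or to reach $K_1$, is therefore at most
$$CL^2+CK^{1/3}(L^2\log L)^{2/3}.$$
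There are $O(\gamma\log L)$ halvings between $K_0$ and $K_1$, and the second terms form a geometric series. □

Let $t_*=\log N/(2\lambda)$. Then $t_*\ge cL^2\log L$, so we can choose $\gamma$ and $\rho_0$ with $t_1\le\eta t_*/4$.

After time $t_1$, Cauchy–Schwarz and (3.1) give $\mathbf E[f\chi_{\ell_1}]\le e^{-K_1}$. Proposition 2.6 becomes
$$\operatorname{Ent}f\le\frac{2+\kappa}\lambda\,\mathcal E(\sqrt f)+2L^{-A}.\tag{3.4}$$
Let $f_1$ be the density at time $t_1$. Along $e^{t\mathcal L}$, entropy is dissipated at rate at least $4\mathcal E(\sqrt f)$. Hence
$$\operatorname{Ent}(e^{t\mathcal L}f_1)\le K_0\,e^{-2(1-\kappa)\lambda t}+2L^{-A}.\tag{3.5}$$
We take $\rho_1$ so small that this is at most $C\log L$ at $t_2=(1+\eta/4)t_*$.

We now return to discrete time. Write $e^{t_2\mathcal L}f_1=\sum_np_nT^nf_1$ with Poisson weights $p_n$. The entropy of a mixture satisfies
$$\sum_np_n\operatorname{Ent}(T^nf_1)\le\operatorname{Ent}(e^{t_2\mathcal L}f_1)-\sum_np_n\log p_n\le C\log L.$$
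Since $\operatorname{Ent}(T^nf_1)$ decreases with $n$, it is at most $C\log L$ at the median of the Poisson law, which is at most $Nt_2+1$.

Next, as in [19], the inequality $\operatorname{Ent}f\ge\operatorname{Var}\sqrt f$ for the laws $T(x,\cdot)$ gives
$$\operatorname{Ent}f-\operatorname{Ent}Tf\ge\|\sqrt f\|^2-\|T\sqrt f\|^2\ge c\,\mathcal E(\sqrt f)/N .$$
By (3.4), a further $\eta Nt_*/4$ steps reduce the entropy to a negative power of $N$. Pinsker's inequality and Lemma 2.1 prove (ii).

For (i), run the chain in continuous time throughout. By (3.5) and Lemma 2.1, the original chain is within $CL^{-A/2}$ of equilibrium, from every start, at time
$$t=\frac{(A+5)\log L}{2(1-\kappa)\lambda}.$$
By self-adjointness and interpolation, $\exp(-tN\operatorname{gap}(T_h))\le CL^{-A/2}$. Since $A=20/\eta$, this gives the lower bound. For the upper bound, use the test function $\cos(\pi x_{1,1}/L)$, where $x_{1,1}$ is the abscissa of the first disc. The density of $x_1$ is $(1+O(\rho_0))L^{-2}$, and ignoring rejections only increases the Dirichlet form. The Rayleigh quotient is thus at most $(1+O(\rho_0)+o(1))g_*$. This proves Theorem 1.1.

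## 4 A proof of Theorem 1.2

For $k\in\mathbb Z_{\ge0}^2\setminus\{0\}$, let $\phi_k$ be the function $\cos(\pi k_1y_1/L)\cos(\pi k_2y_2/L)$, normalized to have mean square $1$ on $\Lambda$. Put $\lambda_k=|k|^2\lambda$ and
$$a_k=\frac1{\sqrt N}\sum_i\big(\phi_k(x_i)-\mathbf E\phi_k(x_i)\big),\qquad\tilde a_k=\frac1{\sqrt N}\sum_i\big(\phi_k(x_i)-\mathbf E[\phi_k(x_i)|x_{-i}]\big).$$
Write $|a|=(a_{(1,0)}^2+a_{(0,1)}^2)^{1/2}$. One disc changes $a_k$ by at most $CN^{-1/2}$, and $\tilde a_k-a_k$ by at most $C\rho_0N^{-1/2}$. For $1\le K=o(N)$, (2.4) gives, with $C$ absolute,
$$\Pi\big(|a_k|>C\sqrt K\ \text{ or }\ |\tilde a_k-a_k|>C\rho_0\sqrt K\big)\le e^{-3K}.\tag{4.1}$$

The next lemma is the sense in which $a_k$ is almost an eigenfunction.

**Lemma 4.1** *Let $G_k=\mathcal La_k+\lambda_k\tilde a_k$. For fixed $k$, for $1\le\theta\le\sqrt NL^{-11\gamma}$, and for all $g$,*
$$\theta\,|\mathbf E_gG_k|\le\mathcal E(g)+C_k\rho_1\theta^2L^{-2}.$$

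*Proof* Constants here may depend on $k$. Let $e_1(\cdot,\cdot)$ be the bilinear form associated with $e_1(\Lambda)$, and write $e=e(\Lambda)$. Then $\mathbf E_gG_k=N^{-1/2}\langle\mathcal R(g^2)\rangle$, where
$$\mathcal R(u)=-e_1(\phi_k,u)+\lambda_k\int_F\big(\phi_k-(\phi_k)_\Lambda\big)u .$$
The functional $\mathcal R$ vanishes on constants. If $u$ differs from $g$ by a constant, then
$$|\mathcal R(u^2)|\le CL^{-1}\sqrt e\,\|u\|_{L^2(F)}+CL^{-2}\|u\|_{L^2(F)}^2.\tag{4.2}$$

Suppose $\omega$ has no bad block, and take $u=\tilde g-g_\Lambda$. By (2.10) and the Poincaré inequality, $\|u\|_{L^2(\Lambda)}\le CL\sqrt e$. Thus $|\mathcal R(u^2)|\le Ce$.

By (2.11), adding the blocked pairs to $e_1(\phi_k,u)$ changes it by $O(\sqrt{\rho_1e})$. The completed form equals $-\int_\Lambda u\,\mathcal L_0\phi_k$, where $\mathcal L_0$ is the generator of one disc alone in $\Lambda$. As in [4, Lemma 3.1], Taylor's formula and the Neumann condition show that $\mathcal L_0\phi_k+\lambda_k\phi_k$ is $O(L^{-2})$ within distance $q$ of the walls and $O(L^{-3})$ elsewhere. Its $L^2$ norm is $O(L^{-3/2})$. Since $\int_Fu=0$ and $|\Lambda\setminus F|\le C\rho_1L^2$, we obtain $|\mathcal R(u)|\le C\sqrt{\rho_1e}$. Hence
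$$|\mathcal R(g^2)|\le Cg_\Lambda\sqrt{\rho_1e}+Ce.$$

If $\omega$ has a bad block, use (4.2) with $u=g$. Let $p$ be the $\mathbf P_g$-probability that $x$ has a bad block. Proposition 2.5 with $\ell=L$ gives $p\le L^{10\gamma}\mathcal E(g)+L^{-A}$. From $\langle g_\Lambda^2\rangle\le2NL^{-2}$, (2.7) and Cauchy–Schwarz,
$$|\mathbf E_gG_k|\le C\Big(\frac{\sqrt{\rho_1\mathcal E(g)}}L+\frac{\mathcal E(g)}{\sqrt N}+\frac{\sqrt{p\,\mathcal E(g)}}L+\frac{p\sqrt N}{L^2}\Big).$$
After multiplication by $\theta$, the last three terms are $o(1)\mathcal E(g)+o(L^{-2})$. Young's inequality handles the first. □

In the rest of this section $C$ is absolute unless it carries a subscript. Let $n=(n_U)$ be the vector of occupation numbers of the $(L/M)$-blocks, and put
$$b=N^{-1/2}\max_U|n_U-\mathbf En_U|.$$

**Lemma 4.2** *If $b(n)\le\sqrt N/(4M^2)$, then $\ -\log\Pi(n)\le CM^6b(n)^2+C_M\log L$.*

*Proof* We have $\Pi(n)\propto Z(n)/\prod_Un_U!$, where $Z(n)$ is the admissible volume for a fixed assignment of discs to blocks. Under the uniform law for that assignment, adding a disc to $U$ multiplies $Z$ by the mean of $v_U$. Adding discs to $U$ and $U'$ multiplies it by the mean of $v_Uv_{U'}$, up to $O(L^2/M^2)$. By (2.3), the covariance of $v_U$ and $v_{U'}$ is $O(N)$. As $v_U\asymp L^2/M^2\ge N$, the second differences of $\log Z$ are $O(1/N)$.

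So the second differences of $\log\Pi(n)$ are $O(M^2/N)$ wherever all $n_U\ge N/(2M^2)$. Let $n^*$ maximize $\Pi(n)$. Then $\Pi(n^*)\ge(N+1)^{-M^2}$, and (2.4) gives $b(n^*)\le C_M\sqrt{\log L}$. At a maximum, the first differences are bounded by the second differences. Since $\mathbf En_U=(1+O(\rho_0))N/M^2$, we may sum along a monotone path from $n^*$ to $n$ to get
$$\log\Pi(n^*)-\log\Pi(n)\le CM^2N^{-1}|n-n^*|_1^2\le CM^6\big(b(n)+b(n^*)\big)^2.\qquad\square$$

Let $X_t$ be the chain with generator $\mathcal L$. Put $C_*=M^7$, and define $\tau$ by $e^{2\lambda\tau}=C_*$. A *state of amplitude $\alpha$* is a probability $f\Pi$, invariant under relabelling, which is supported on $\{\alpha\le|a|\le2\alpha\}$ and satisfies $\|f\|^2\le e^{C_*\alpha^2}$.

**Lemma 4.3** *Let $M$ be large enough, and then $\rho_1$ small enough. Start from a state of amplitude $\alpha\in[\log^2L,\sqrt NL^{-12\gamma}]$, and put $\alpha'=e^{-\lambda\tau}\alpha$. There is an event of probability at least $1-C_M/\log^2L$ on which*
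$$\big|\,|a|(X_\tau)-e^{-\lambda\tau}|a|(X_0)\,\big|\le\eta\alpha'/8.\tag{4.3}$$
*Conditionally on this event, the law of $X_\tau$ is a mixture of states of amplitudes $\alpha'/2$, $\alpha'$ and $2\alpha'$, obtained by splitting according to $|a|(X_\tau)$.*

*Proof* Let $K=C_*\alpha^2$. By Cauchy–Schwarz, an event of probability at most $e^{-2K}$ for the stationary chain has probability at most $e^{-K/2}$ for ours. Also $K\ge\log^4L$, and the expected number of jumps before $\tau$ is polynomial in $L$. Outside such events, a set of $\Pi$-measure at most $e^{-3K}$ is therefore avoided during all of $[0,\tau]$.

Given $\xi>0$, choose $k_0$ so that each block indicator $1_U$ is within $\xi$, in normalized $L^2$, of its Fourier sum over $|k|\le k_0$. Apply (2.4) to the sums of the remainders over the discs. Outside negligible events, at all times in $[0,\tau]$, we then have
$$b\le\sum_{0<|k|\le k_0}|a_k|+C\xi\sqrt K .\tag{4.4}$$
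We may likewise assume that the events in (4.1), for $|k|\le k_0$, and in (3.1) never occur.

The Feynman–Kac inequality [13, Appendix 1] states that, for the stationary chain,
$$\log\mathbb E\exp\int_0^tG(X_u)\,du\le t\sup_g\big(\mathbf E_gG-\mathcal E(g)\big).$$
Apply it to $G=\pm\theta G_k$ with $\theta=\sqrt{K/\rho_1}$, using Lemma 4.1. Take a union bound over integer times, and use $\|G_k\|_\infty\le C_{k,q}$ between them. Outside a negligible event,
$$\sup_{t\le\tau}\Big|\int_0^tG_k(X_u)\,du\Big|\le C_{k,M,q}\sqrt{\rho_1K}.$$

The martingale part of $a_k(X_t)$ has jumps $O(N^{-1/2})$ and bracket at most $C_{k,M}$ on $[0,\tau]$. By the exponential martingale inequality, these martingales stay below $\log L$ for all $|k|\le k_0$, except with probability $o(\log^{-2}L)$. Since $\mathcal La_k=-\lambda_ka_k+G_k+\lambda_k(a_k-\tilde a_k)$, Duhamel's formula gives
$$\sup_{t\le\tau}\big|a_k(X_t)-e^{-\lambda_kt}a_k(X_0)\big|\le C_{k,M,q}\sqrt{\rho_1K}.\tag{4.5}$$

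Choose $\xi$ and then $\rho_1$ small, depending on $M$. Then (4.5) implies (4.3). For $t\in[\tau-1/\lambda,\tau]$, (4.4) and (4.5) also give
$$b(X_t)\le Ce^{-\lambda\tau}\alpha+Ce^{-2\lambda\tau}\sqrt K+\alpha'\le C\alpha',$$
because all modes other than the first two have $|k|^2\ge2$.

During this last time interval, kill the chain when it is outside $\{b\le C\alpha',\ \chi_{\ell_1}=0\}$. Let $f_t$ be the density of the killed chain, and write $\|f_t\|^2=4e^{K(t)}$. Then $K(t)\le K$ and $\frac d{dt}\|f_t\|^2=-2\mathcal E(f_t)$.

Suppose that $K(t)\ge C'M^6\alpha'^2$, with $C'$ a large absolute constant. Let $g$ be the normalized truncation (3.2) of $f_t$. It is invariant under relabelling, so Lemma 4.2 gives
$$\operatorname{Ent}\big(\mathbf E[g^2|\sigma]\big)\le\mathbf E_g\big[-\log\Pi(n)\big]\le K(t)/2,$$
where $\sigma$ records the $(L/M)$-blocks. On the other hand, $\operatorname{Ent}(g^2)\ge K(t)$. Proposition 2.6 with $m=M$ yields $\mathcal E(g)\ge\lambda M^2K(t)/7$, and hence $K'(t)\le-\lambda M^2K(t)/7$. We conclude that
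$$K(\tau)\le\max\big(C'M^6,\ e^{-M^2/7}C_*^2\big)\,\alpha'^2\le C_*\alpha'^2/8,$$
provided $M$ is a large enough absolute constant.

The law of $X_\tau$ restricted to the good event has density at most $f_\tau$. Split that event according to which of $[\alpha'/2,\alpha'[$, $[\alpha',2\alpha'[$ and $[2\alpha',4\alpha']$ contains $|a|(X_\tau)$. Discard the parts of probability less than $\log^{-2}L$. After normalization, each remaining density has squared norm at most $e^{C_*\alpha'^2/4}$, and so defines a state. □

We need an initial state. Let $\beta=\sqrt NL^{-13\gamma}$, and tilt $\Pi$ by $\exp(\beta a_{(1,0)})$. By (2.4), the resulting density has squared norm at most $e^{C\beta^2}$. Conditioning on all discs but one shows that $\tilde a_{(1,0)}$ has mean $(1+O(\rho_0)+o(1))\beta$ under this law.

By (4.1) and Cauchy–Schwarz, $|a|\le C\beta$ and $|\tilde a_{(1,0)}-a_{(1,0)}|\le\beta/8$, except with probability $e^{-\beta^2}$. Thus $|a|\in[\beta/8,C\beta]$ with probability bounded below. Conditioning on a suitable range $[\alpha,2\alpha]$ gives a state of amplitude $\alpha\asymp\beta$, if $M$ is large enough.

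Iterate Lemma 4.3, using the Markov property on each part of the splitting. Stop at the first multiple $t$ of $\tau$ beyond $(1-\eta/2)t_*$. There are $O(\log L)$ iterations, and each multiplies $|a|$ by at least $(1-\eta/8)e^{-\lambda\tau}\ge e^{-(1+\eta/4)\lambda\tau}$. With probability $1-O(1/\log L)$, at each of these times we have
$$|a|\ge c_M\,\beta\,N^{-(1+\eta/4)(1-\eta/2)/2}\ge c_MN^{\eta/8}L^{-13\gamma}\ge\log^3L .$$
In particular, the amplitudes remain in the range allowed by the lemma.

Under $\Pi$, the event $|a|\ge\log^3L$ has probability at most $1/L$, by (4.1). Hence, from some deterministic start, the distance to equilibrium at time $t$ is $1-O(1/\log L)$. Except with probability $O(1/N)$, more than $(1-\eta)n_*$ steps have been attempted by then. The distance to equilibrium decreases with the number of steps, so the same lower bound holds for every $n\le(1-\eta)n_*$. Lemma 2.1 transfers it to the original chain. This proves Theorem 1.2.

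Corollary 1.3 follows from the two theorems. If $N\epsilon^2\to0$, condition (1.1) eventually holds for every $\eta$. If $N\epsilon^2$ is constant, then $n_*\asymp N^2\log N$.

*Remark* At a fixed positive density, collisions should change the diffusion coefficient by a relative amount of the order of the density. One therefore does not expect $n_*$ itself to be the exact mixing time there. The factors $1\pm\eta$ leave room for this correction, which the present argument does not identify.
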